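\documentclass[preprint,12pt]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}

\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\abs}[1]{\lvert #1 \rvert}

\begin{document}

\begin{frontmatter}

\title{A short proof of the Ogura--Martin stability criterion for
regenerative switched linear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper gives a short proof of a theorem of Ogura and Martin on
linear systems switched by a regenerative process. Suppose that the
cycle lengths and the coefficient matrices are bounded, and that $m$
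is even or the system is positive. The theorem says that exponential
and stochastic $m$th mean stability are both equivalent to the Schur
stability of the expected $m$-lift of the transition matrix over one
cycle. Our proof does not discretize the system and uses only the
first regeneration epoch. Cutting an integral at that epoch gives
necessity, and cutting a maximum there gives sufficiency. Under the
same assumptions the argument also works in discrete time, where it
does not require the coefficient matrices to be invertible.
\end{abstract}

\end{frontmatter}

\section{Introduction}

For several classes of randomly switched linear systems, the decay of
the moments of the state can be decided from the eigenvalues of a
single matrix. Such criteria are classical for Markov
switching~\cite{Feng1992,Costa2013} and have been extended to
semi-Markov switching~\cite{Antunes2013,OM2014}. For products of
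independent and identically distributed (i.i.d.) matrices they follow
from the formula for the $p$-radius, which is valid for an integer
$p$ when $p$ is even or the matrices preserve a proper
cone~\cite{Protasov1997,OM2013}.

Ogura and Martin~\cite{OM2015} found the corresponding criterion for
switching by a regenerative process~\cite{Smith1955,Sigman1993}. They
assume bounded cycle lengths, bounded coefficient matrices, and either
an even exponent or a positive system. Their proof samples the state
at all the regeneration epochs, establishes a separate stability
theorem for the resulting i.i.d.\ system, and then transfers stability
between the two systems in both directions. The only other proof known
to us is contained in the extension to Markov regenerative switching
by Ogura and Preciado~\cite{OP2016}, which follows the same plan and
refers to \cite{OM2015} for the transfer.

Our purpose is to prove the theorem of \cite{OM2015}, under its
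original assumptions, without the sampled system. We apply the
definition of a regenerative process once, at the first epoch $R$. Let
$K$ be the operator that averages a function of the state over the
first cycle. Cutting the integral of $\norm{x(t)}^m$ at $R$ gives a
function $V$ with $KV<V$, and this bounds the eigenvalues. Cutting the
maximum of $e^{\beta t}\norm{x(t)}^m$ at $R$ gives an inequality
$W\leq cq+\gamma KW$ with $q$ a polynomial, and this is solved by a
geometric series.

The individual devices are standard. Conditioning on the first epoch
is the basic argument of renewal theory. Antunes, Hespanha, and
Silvestre~\cite{Antunes2012,Antunes2013} study moments of systems with
renewal transitions through the Volterra equations to which it leads.
Liu et al.~\cite{Liu2026} combine it with a matrix renewal theorem to
treat scalar diffusions with impulses. Here time is integrated or
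maximized out before conditioning, so no renewal equation has to be
analyzed. The function $V$ is a Lyapunov function of Datko's
type~\cite{Datko1970}; see \cite[Proposition~5.5]{OM2014b} for a
related construction with i.i.d.\ matrices. Comparing an eigenvector
with a positive vector is familiar from Perron--Frobenius
theory~\cite[Chapter~8]{Horn2013}.

We fix the notation below and describe the systems in
Section~\ref{sec:systems}. The theorem is stated in
Section~\ref{sec:main} and proved in Section~\ref{sec:proof}.
Section~\ref{sec:disc} treats discrete time.

\subsection{Mathematical preliminaries}

We write $E$ for expectation, $\norm{\cdot}$ for the Euclidean norm
and its induced matrix norm, and $\xi\geq 0$ for a vector with
nonnegative entries. A square matrix $A$ is \emph{Schur stable} when
its spectral radius satisfies $\rho(A)<1$.

Fix a positive integer $m$. The \emph{$m$-lift} $\xi^{[m]}$ of
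$\xi\in\mathbb{R}^n$ lists, in lexicographic order, the scaled
monomials
\begin{equation*}
\Bigl(\frac{m!}{i_1!\dotsm i_n!}\Bigr)^{1/2}
\xi_1^{i_1}\dotsm\xi_n^{i_n},\qquad i_1+\dotsb+i_n=m.
\end{equation*}
By a \emph{form} we mean a homogeneous polynomial function of degree
$m$ on $\mathbb{R}^n$, with real or complex coefficients. The
monomials are a basis of the space of forms, so each form equals
$v^\top\xi^{[m]}$ for exactly one vector $v$. In particular, for
$A\in\mathbb{R}^{n\times n}$ the identity
\begin{equation}\label{eq:lift}
(A\xi)^{[m]}=A^{[m]}\xi^{[m]},\qquad \xi\in\mathbb{R}^n,
\end{equation}
defines a matrix $A^{[m]}$ whose entries are polynomials in those of
$A$ (see \cite{Parrilo2008}).

\section{Regenerative switched linear systems}\label{sec:systems}

We work in the setting of \cite{OM2015}.

\begin{definition}\label{def:reg}
A process $\sigma=\{\sigma_t\}_{t\geq0}$ is \emph{regenerative}, with
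a random \emph{regeneration epoch} $R>0$, if the shifted process
$\{\sigma_{R+t}\}_{t\geq0}$ has the same law as $\sigma$ and is
independent of the pair $(\{\sigma_t\}_{t<R},R)$.
\end{definition}

Let such a process take values in a set $\mathcal S$, and attach a
matrix $A_s\in\mathbb{R}^{n\times n}$ to each $s\in\mathcal S$. The
associated \emph{regenerative switched linear system} is
\begin{equation*}
\Sigma:\ \frac{dx}{dt}=A_{\sigma_t}x(t),\qquad x(0)=x_0,
\end{equation*}
with $x_0\in\mathbb{R}^n$ deterministic. As usual, $A_{\sigma_t}$ is
understood to be a measurable process and the equation is solved path
by path. Thus $x(t)=\Phi(t)x_0$, where the fundamental matrix $\Phi$
is continuous in $t$ and $\Phi(0)=I$.

\begin{definition}\label{def:stab}
The system $\Sigma$ is called
\begin{itemize}
\item \emph{exponentially $m$th mean stable} if, for some
$\alpha,\beta>0$, the bound
$E[\norm{x(t)}^m]\leq\alpha e^{-\beta t}\norm{x_0}^m$ holds for every
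$x_0$ and every $t\geq0$;

\item \emph{stochastically $m$th mean stable} if
$\int_0^\infty E[\norm{x(t)}^m]\,dt$ is finite for every $x_0$;

\item \emph{positive} if $x(t)\geq0$ almost surely whenever
$x_0\geq0$ and $t\geq0$.
\end{itemize}
\end{definition}

\section{Stability characterization}\label{sec:main}

The hypotheses of \cite{OM2015}, with names given to the constants,
are these.

\begin{assumption}\
\begin{enumerate}[label={A\arabic*.},ref={A\arabic*}]
\item\label{A1} If $m$ is odd, then $\Sigma$ is positive.
\item\label{A2} For some constant $T$ we have $R\leq T$ almost surely.
\item\label{A3} For some constant $a$ we have $\norm{A_s}\leq a$ for
all $s\in\mathcal S$.
\end{enumerate}
\end{assumption}

By \ref{A3} and Gronwall's inequality,
\begin{equation}\label{eq:growth}
\norm{\Phi(t)}\leq e^{at},\qquad t\geq0.
\end{equation}
Put
\begin{equation*}
M=\Phi(R),\qquad L=E[M^{[m]}].
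\end{equation*}
The expectation exists because $\norm{M}\leq e^{aT}$. (In
\cite{OM2015}, $R$ and $M$ are denoted by $R_1$ and $M_0$.)

\begin{theorem}[Ogura and Martin {\cite[Theorem~7]{OM2015}}]
\label{thm:main}
Under \ref{A1}--\ref{A3}, each of the three properties below implies
the other two:
\begin{enumerate}
\item exponential $m$th mean stability of $\Sigma$;
\item stochastic $m$th mean stability of $\Sigma$;
\item Schur stability of $L$.
\end{enumerate}
\end{theorem}

We will use \ref{A1} only for $[3\Rightarrow1]$. The following example
shows that it cannot be dropped there.

\begin{example}
Let $\sigma$ be constant on each interval $[k,k+1)$, with the values
$\pm1$ chosen by independent fair coin tosses. Take $R=1$ and
\begin{equation*}
A_{\pm1}=\pm\frac{\pi}{2}\,Q,\qquad
Q=\begin{bmatrix}0&-1\\1&0\end{bmatrix}.
\end{equation*}
Then $M=\pm Q$ with equal probabilities. For odd $m$ we have
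$(-Q)^{[m]}=-Q^{[m]}$ and hence $L=0$. Nevertheless
$\norm{x(t)}=\norm{x_0}$ for all $t$.
\end{example}

\section{Proof of the main result}\label{sec:proof}

We first express regeneration in terms of an averaging operator, and
then apply the resulting formula to an integral and to a maximum.

\subsection{Restarting at the first epoch}

For a Borel function $f$ on $\mathbb{R}^n$ that is nonnegative or is a
form, let
\begin{equation*}
Kf(\xi)=E[f(M\xi)].
\end{equation*}
By \eqref{eq:lift}, $K$ acts on forms through the matrix $L$:
\begin{equation}\label{eq:forms}
p(\xi)=v^\top\xi^{[m]}
\quad\Longrightarrow\quad
Kp(\xi)=v^\top L\,\xi^{[m]}.
\end{equation}

\begin{lemma}\label{lem:restart}
Let $J$ be a nonnegative measurable functional of a path, and let
$f(\xi)=E[J(\Phi(\cdot)\xi)]$. Then
$E[J(\Phi(R+\cdot)\xi)]=Kf(\xi)$.
\end{lemma}

\begin{proof}
We have $\Phi(R+t)=\Psi(t)M$, where $\Psi$ is the fundamental matrix
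for the shifted signal. By Definition~\ref{def:reg}, $\Psi$ has the
law of $\Phi$ and is independent of $M$. Averaging
$J(\Psi(\cdot)M\xi)$ first over $\Psi$ and then over $M$ gives
$E[f(M\xi)]$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
$[1\Rightarrow2]$: Integrate the exponential bound.

\medskip
$[2\Rightarrow3]$: By hypothesis and Tonelli's theorem,
\begin{equation*}
V(\xi)=E\Bigl[\int_0^\infty\norm{\Phi(t)\xi}^m\,dt\Bigr]
\end{equation*}
is finite. By Lemma~\ref{lem:restart}, the part of the integral after
$R$ has expectation $KV(\xi)$. If $\xi\neq0$, the part before $R$ is
positive, since $R>0$ and the path is continuous. Hence
\begin{equation}\label{eq:V}
0\leq KV(\xi)<V(\xi),\qquad\xi\neq0.
\end{equation}
By Minkowski's inequality $V^{1/m}$ is a norm, so $V$ is continuous.

Let $\lambda$ be an eigenvalue of $L$, and take $v\neq0$ with
$v^\top L=\lambda v^\top$. By \eqref{eq:forms}, the nonzero form
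$p(\xi)=v^\top\xi^{[m]}$ satisfies $Kp=\lambda p$. Let $c>0$ be the
maximum of $\abs{p}/V$ on the unit sphere, attained at $\xi$.
Homogeneity gives $\abs{p}\leq cV$ on $\mathbb{R}^n$, and so
\begin{equation*}
\abs{\lambda}\,\abs{p(\xi)}=\abs{Kp(\xi)}
\leq c\,KV(\xi)<c\,V(\xi)=\abs{p(\xi)}.
\end{equation*}
Thus $\abs{\lambda}<1$.

\medskip
$[3\Rightarrow1]$: Define a set $\mathcal C$ and a form
$q(\xi)=u^\top\xi^{[m]}$ by
\begin{equation*}
\begin{aligned}
\mathcal C&=\mathbb{R}^n, &\quad q(\xi)&=\norm{\xi}^m
&&\text{for even $m$},\\
\mathcal C&=\{\xi:\xi\geq0\}, & q(\xi)&=(\xi_1+\dotsb+\xi_n)^m
&&\text{for odd $m$}.
\end{aligned}
\end{equation*}
If $\xi\in\mathcal C$, then $\norm{\xi}^m\leq q(\xi)$, and
$M\xi\in\mathcal C$ almost surely. For the latter, apply \ref{A1} at
rational times and use continuity. Consequently $K$ preserves
inequalities between functions on $\mathcal C$.

Choose $\beta>0$ so small that $\gamma=e^{\beta T}$ satisfies
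$\gamma\rho(L)<1$, and put $b=\beta+ma$. Fix $\tau\geq0$ and let
\begin{equation*}
W(\xi)=E\Bigl[\max_{0\leq t\leq\tau}
e^{\beta t}\norm{\Phi(t)\xi}^m\Bigr].
\end{equation*}
Cut the maximum at $R$. Since $R\leq T$, the bound \eqref{eq:growth}
gives
\begin{equation*}
\max_{0\leq t\leq\tau}e^{\beta t}\norm{\Phi(t)\xi}^m
\leq e^{bT}\norm{\xi}^m
+\gamma\max_{0\leq t\leq\tau}e^{\beta t}\norm{\Phi(R+t)\xi}^m.
\end{equation*}
Taking expectations and using Lemma~\ref{lem:restart}, we obtain
\begin{equation}\label{eq:W}
W\leq e^{bT}q+\gamma KW\qquad\text{on }\mathcal C.
\end{equation}
Also $W\leq e^{b\tau}q$ on $\mathcal C$, by \eqref{eq:growth}. Start
from this crude bound and substitute $k$ times into the right side of
\eqref{eq:W}. By \eqref{eq:forms}, the result is
\begin{equation*}
W(\xi)\leq u^\top\Bigl(e^{bT}\sum_{j=0}^{k-1}(\gamma L)^j
+e^{b\tau}(\gamma L)^k\Bigr)\xi^{[m]},\qquad\xi\in\mathcal C.
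\end{equation*}
Since $\rho(\gamma L)<1$, letting $k\to\infty$ yields
\begin{equation*}
W(\xi)\leq e^{bT}u^\top(I-\gamma L)^{-1}\xi^{[m]}
\leq\alpha\norm{\xi}^m,\qquad\xi\in\mathcal C,
\end{equation*}
where $\alpha$ does not depend on $\tau$.

Any $x_0\in\mathbb{R}^n$ is the difference of its positive and
negative parts, which lie in $\mathcal C$ and have norm at most
$\norm{x_0}$. The triangle inequality for $W^{1/m}$ therefore gives
\begin{equation}\label{eq:final}
e^{\beta\tau}E[\norm{x(\tau)}^m]\leq W(x_0)
\leq2^m\alpha\norm{x_0}^m.
\end{equation}
As $\tau$ was arbitrary, property 1 follows.
\end{proof}

\begin{remark}
The order of the implications, the use of an eigenvector, and the
reduction to nonnegative initial states are as in \cite{OM2015}. The
following parts of that proof are no longer needed: the stability
theorem for i.i.d.\ systems and its specialization (Proposition~13 and
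Corollary~15 there), the two-sided comparison of the state within each
cycle (Lemma~16), the summation over cycles, and the estimate for the
random index of the cycle containing a given time. In fact the
embedded renewal process is never constructed, so we do not need to
know that its epochs tend to infinity.
\end{remark}

\begin{remark}
Assume \ref{A1}--\ref{A3}, and let $\beta>0$ satisfy
$e^{\beta T}\rho(L)<1$. Letting $\tau\to\infty$ in the second
inequality of \eqref{eq:final} gives, by monotone convergence,
\begin{equation*}
E\Bigl[\sup_{t\geq0}e^{\beta t}\norm{x(t)}^m\Bigr]
\leq2^m\alpha\norm{x_0}^m.
\end{equation*}
In particular, almost every trajectory decays exponentially.
\end{remark}

\section{Discrete-time case}\label{sec:disc}

Now let $\sigma$ be a regenerative process indexed by the nonnegative
integers, with an integer-valued epoch $R\geq1$, and consider
\begin{equation*}
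\Sigma_d:\ x(t+1)=A_{\sigma_t}x(t),\qquad t=0,1,\dotsc.
\end{equation*}
Here $\Phi(t)=A_{\sigma_{t-1}}\dotsm A_{\sigma_0}$ and $\Phi(0)=I$.
Stability and positivity are as in Definition~\ref{def:stab}, with a
sum in place of the integral. The next result is stated in
\cite[Theorem~17]{OM2015} with the additional hypothesis that the
matrices $A_s$ have uniformly bounded inverses. The proof above does
not need it.

\begin{theorem}
Suppose that $\Sigma_d$ satisfies \ref{A1}--\ref{A3}. Then its
exponential $m$th mean stability, its stochastic $m$th mean stability,
and the Schur stability of $E[\Phi(R)^{[m]}]$ are equivalent.
\end{theorem}

\begin{proof}
Repeat Section~\ref{sec:proof} with integer times and with
$V(\xi)=E[\sum_{t\geq0}\norm{\Phi(t)\xi}^m]$. The bound
\eqref{eq:growth} holds because $a\leq e^a$.
Lemma~\ref{lem:restart} holds because $M=\Phi(R)$ is determined by $R$
and $\sigma_0,\dotsc,\sigma_{R-1}$. Continuity of the paths was used
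twice. The first use was for \eqref{eq:V}, which now follows since the
part of the sum before $R$ contains the term $\norm{\xi}^m$. The
second was to show $M\xi\in\mathcal C$, which now follows from
\ref{A1} since $R$ takes countably many values. All other steps are
unchanged.
\end{proof}

\section{Conclusion}

We have reproved the mean stability criterion of Ogura and Martin for
regenerative switched linear systems with bounded cycles and bounded
coefficients, when the exponent is even or the system is positive.
Necessity and sufficiency come from the inequalities \eqref{eq:V} and
\eqref{eq:W}, each obtained by restarting the system once. The same
proof gives the discrete-time criterion with singular coefficient
matrices allowed.

\end{document}
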